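# A Lovász-Theta Approach for Saving Differential-Privacy Cost When Answers Must Be Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one query is asked many times, reusing the noise of earlier answers keeps the differential-privacy cost bounded. Reuse also correlates the errors, so a later answer cannot independently confirm an earlier one. We let each request list the earlier answers from which its own must be independent, and we determine how much of the saving survives. If all requests are known in advance, the minimum cost is exactly a weighted Lovász theta number. Suppose instead that $n$ equally accurate requests must be answered on arrival, and that at most $k$ of them pairwise demand independence. The optimal worst-case cost is then $n^{1-2/(k+1)}$ times the cost of one answer, up to factors polynomial in $k$. The upper bound comes from an algorithm that shares noise and cancels the unwanted correlations. The lower bound holds for every noise distribution, on sequences whose cost with hindsight is below $k+2\sqrt k$. Existing reuse rules are polynomially worse.

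## I. Introduction

Organizations that hold personal data often answer the same statistical question for many analysts. Under differential privacy [2], every independently perturbed answer uses up part of a fixed budget. Zhao et al. [1] therefore record past answers on a blockchain and build each new Gaussian answer from an old one. Any number of requests for one query then costs as much as the most accurate request alone.

Each answer in that system has the requested distribution, but the answers err together. An analyst who sees a surprising value and asks again at the same accuracy receives the same value. Replications need independent errors, as do tests of hypotheses suggested by earlier answers. Usually, however, only some pairs of answers have to be independent. This raises the question of this paper: *if each request names the earlier answers from which it must be independent, how much privacy cost can noise reuse still save?*

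The demands form a graph. One solution is to color it and run a separate copy of the algorithm of [1] for each color. We show that this is far from optimal, and that the optimum depends strongly on whether future requests are known.

**Contributions.**

- First, the optimal offline cost is the weighted Lovász theta number of the complement of the demand graph (Theorem 1).
- Second, as our main result, for $n$ unit-variance requests whose graph has clique number at most $k\ge2$, the optimal worst-case online cost lies between
$$\frac{1}{4k^3}\,n^{1-\frac{2}{k+1}}\qquad\text{and}\qquad 300k^2\,n^{1-\frac{2}{k+1}}$$
(Theorems 2 and 3). The hard sequences have offline cost at most $k-1+2\sqrt{k-1}$. It follows that the best competitive ratio is $n$, up to polylogarithmic factors.
- Third, for fixed $k$, every coloring-based method has worst-case cost $\Omega(n^{1-1/k}/\log n)$ (Theorem 4). This includes the reuse rule of [1] with any choice of old answers and reuse fractions.

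**Organization.** Section II gives preliminaries. Section III describes the system and our algorithm, and Section IV gives the lower bounds. Sections V–VII cover related work, discussion and conclusions. The numbered results are proved in the Appendix.

**Notation.** Table I lists the main symbols.

*Table I: Summary of notation*

| Symbol | Meaning |
|---|---|
| $x=Q(D)$ | true result of the repeated query |
| $Y_t$ | answer to request $t$ |
| $w_t=\sigma_t^{-2}$ | requested precision, also called the weight |
| $N(t)$ | earlier requests listed by request $t$ |
| $G$ | graph with an edge $st$ for each $s\in N(t)$ |
| $\mathcal N(a,v)$ | normal law with mean $a$ and variance $v$ |

## II. Preliminaries

### A. Differential Privacy

We consider one real-valued query and mechanisms that see the dataset only through $x$. Let $P_x$ be the joint law of all answers to a given request sequence.

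**Definition 1 (Privacy cost).** The *cost* is the infimum of all $V>0$ such that, for all $x,x'\in\mathbb R$, some randomized map sends $\mathcal N(x,1/V)$ to $P_x$ and $\mathcal N(x',1/V)$ to $P_{x'}$.

One Gaussian answer of precision $V$ has privacy loss $\mathcal N(a/2,a)$ with $a=V(x-x')^2$, which is the quantity tracked in [1]. For a query of sensitivity $\Delta$, cost $V$ implies $\Delta\sqrt V$-Gaussian differential privacy [3]. Fresh noise costs $\sum_t w_t$, and the algorithm of [1] costs $\max_t w_t$.

Our lower bounds use the following form of the Chapman–Robbins inequality [4].

**Lemma 1.** *If a function of the answers has mean $x$ for every $x$ and has variance $v$ at $x=0$, then the cost is at least $1/v$.*

*Proof.* See Appendix A.

### B. The Lovász Theta Number

Let $\vartheta(G,w)$ be the minimum of $\|c\|^2$ over Euclidean vectors $c,u_1,\dots,u_n$ satisfying
$$\langle u_t,c\rangle=w_t,\qquad \|u_t\|^2\le w_t,\qquad \langle u_s,u_t\rangle=0\ \text{ for every edge } st. \tag{1}$$
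After normalizing the vectors, this is the usual weighted theta number of the *complement* of $G$ [5], [6]. It can be computed by semidefinite programming. We write $\vartheta(G)$ when all weights are 1. By Bessel's inequality, $\vartheta(G,w)$ is at least the total weight of any clique of $G$.

## III. System Description

### A. System Functionality

Request $t$ consists of a weight $w_t>0$ and a list $N(t)\subseteq\{1,\dots,t-1\}$.

**Definition 2.** A mechanism is *valid* on a fixed request sequence if, for all $x$ and $t$, the answer $Y_t$ has law $\mathcal N(x,1/w_t)$ and is independent of the vector $(Y_s)_{s\in N(t)}$. It is *weakly valid* if $\mathbb EY_t=x$, $\operatorname{Var}Y_t\le1/w_t$, and $\operatorname{Cov}(Y_s,Y_t)=0$ for $s\in N(t)$.

An *offline* mechanism sees the whole sequence first. In an *online* mechanism, $Y_t$ is a function of $x$, the first $t$ requests, and random coins. An online mechanism may know bounds on the length, total weight and clique number of the sequence. Our algorithms are valid, whereas Theorems 1 and 3 give lower bounds even under weak validity.

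### B. Adversary Model

The server holding the dataset is trusted. The adversary sees all answers, as it would on a public ledger. Our privacy guarantees also hold when it chooses requests adaptively. In our lower bounds, it fixes the sequence before seeing any answer.

### C. Reusing Noise Through Reads

A *read of size $\tau$* returns a fresh sample of $\mathcal N(\tau x,\tau)$. A *scheme* makes reads and has its own centered, jointly Gaussian variables, independent of the reads. For request $t$ it outputs a linear combination $R_t$ of these quantities such that
$$\mathbb ER_t=w_tx,\qquad \operatorname{Var}R_t\le w_t,\qquad \operatorname{Cov}(R_s,R_t)=0\ \text{ for } s\in N(t). \tag{2}$$
The read sizes and coefficients are determined by the requests. In an online scheme, they are determined by the requests received so far.

**Lemma 2.** *A scheme whose reads always have total size at most $V$ gives a valid mechanism of cost at most $V$. The mechanism is online if the scheme is. It can be run from a single sample of $\mathcal N(x,1/V)$, with no other access to $x$.*

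*Proof.* See Appendix B.

Thus the server is contacted once, and everything else is post-processing.

### D. The Privacy Cost When All Requests Are Known

**Theorem 1 (Optimal offline cost).** *Some valid offline mechanism has cost $\vartheta(G,w)$, and no weakly valid mechanism has smaller cost.*

*Proof.* See Appendix C.

**An example.** Consider five unit-weight requests whose demands form a cycle. Fresh noise costs 5, and one shared answer per color costs 3. By Lovász's computation for the pentagon [5], the optimum is $\sqrt5$.

### E. Our Algorithm 1 Based on Cancelling Shared Noise

An online scheme has *tariff* $(A,\mu)$ on a class of graphs if the following holds. For every sequence of at most $n$ requests with weights at most 1 and graph in the class, it satisfies (2) using reads of total size at most
$$A+\mu\sum_t w_t .$$
Such a scheme can be *rescaled to cap $h$*, so that it handles weights at most $h$ with total size at most $hA+\mu\sum_tw_t$. To do so, run it with weights $w_t/h$ on the value $\sqrt h\,x$ and multiply its outputs by $\sqrt h$. A read of size $\tau$ of that value is $h^{-1/2}$ times a read of size $h\tau$ of $x$.

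Algorithm 1 builds a new scheme from an inner scheme $\mathcal S$ with tariff $(A,\mu)$, where $A\ge1$. Fix a threshold $d\ge1$ and put
$$B=A+2\mu d,\qquad P=4\sqrt{dB}.$$
Each request $r$ owns *slots* $e=(r,g)$ for $0\le g\le n$, one of which is *current* at any time. Slot $e$ has a price $\pi_e=2^gw_r$ and a coefficient $\beta_e=\sqrt{\pi_e/(2d)}$. It holds two copies of $\mathcal S$:

- The *live copy* is rescaled to cap $\pi_e/d$ and makes real reads. It starts when the slot becomes current.
- The *dummy copy* never touches $x$. Its reads are served by consecutive increments of a standard Brownian motion on $[0,B]$, so it runs on the value 0. We write $H_e$ for the value of this motion at time $B$.

All copies and motions use independent randomness. A copy sees only the requests sent to it and the demands among them.

> **Algorithm 1: Answering request $t$.**
>
> Before the first request, make one read $X$ of size $P$.
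>
> 1. Create the slots of $t$ and make $(t,0)$ current.
> 2. Let $E_t$ be the set of current slots of the requests in $N(t)$. Let $\Pi_t=\sum_{e\in E_t}\pi_e$.
> 3. **Case 1) $\Pi_t\le d$.** For each $e\in E_t$, send $t$ with weight $w_t$ to the dummy copy of $e$, obtaining $U_{e,t}$. Output
> $$R_t=\frac{w_t}{P}\Big(X+\sum_{g=0}^{n}\frac{H_{(t,g)}}{\beta_{(t,g)}}\Big)-\sum_{e\in E_t}\beta_eU_{e,t}. \tag{3}$$
> Then *close* each $(r,g)\in E_t$ whose dummy copy has received total weight at least $d$, and make $(r,g+1)$ current.
> 4. **Case 2) $\Pi_t>d$.** For each $e\in E_t$, send $t$ with weight $w_t\pi_e/\Pi_t$ to the live copy of $e$. Output the sum $R_t$ of the results.

### F. Explaining the Noise Reuse Rules of Algorithm 1

All requests in Case 1) share $X$, so they need no new reads. Each of them also plants the noise terms $H_e$ in its own answer. A later request that lists it subtracts noise correlated with one of these terms, which cancels the covariance caused by $X$.

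Two requests that must be independent may list the same earlier request. The dummy copy ensures that their subtracted terms are uncorrelated. It can serve only a bounded total weight, so a frequently listed request moves to more expensive slots. A request whose list has become too expensive falls into Case 2), where it is divided among live copies.

**Lemma 3.** *Let $\mathcal C$ be a class of graphs closed under induced subgraphs, and let $\mathcal S$ have tariff $(A,\mu)$ on $\mathcal C$. On graphs in which every vertex neighborhood induces a member of $\mathcal C$, Algorithm 1 has tariff*
$$\Big(4\sqrt{d(A+2\mu d)},\ \ \mu+\frac{3A}{d}\Big).$$

*Proof.* See Appendix D.

### G. Analyzing the Total Privacy Cost

If a graph has clique number at most $k$, its neighborhoods have clique number at most $k-1$. We can therefore apply Algorithm 1 recursively.

**Theorem 2 (Online upper bound).** *Let $k\ge2$ and $W\ge1$. There is a valid online mechanism with cost at most*
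$$300k^2\,W^{1-\frac2{k+1}}$$
*on every sequence with weights at most 1, total weight at most $W$, and clique number at most $k$.*

*Proof.* See Appendix E.

By rescaling, weights at most $h$ give the bound $300k^2h^{2/(k+1)}W^{1-2/(k+1)}$. Apart from the factor $300k^2$, this interpolates between the cost $h$ of unrestricted reuse and the cost $W$ of fresh noise.

## IV. Limits of Online Noise Reuse

### A. The Hard Request Sequences

Let $\ell=k-1$. Take an ordered tree of depth $\ell$ in which every internal node has $b$ children. Fill its leaves from left to right with $n$ requests, at most $L$ per leaf, where $n\le Lb^\ell$. Requests arrive in this order. We write $t\in\nu$ if request $t$ lies under node $\nu$, and $\operatorname{left}(\nu)$ for the set of requests under the earlier siblings of $\nu$.

Each request $s$ has a *label* $(j,a)\in\{1,\dots,\ell\}\times\{1,\dots,b\}$. Let $\nu$ be the $a$-th child of the depth-$(j-1)$ ancestor of $s$. If $s\in\operatorname{left}(\nu)$, then $\nu$ is the *target* of $s$. Otherwise $s$ has no target. Set
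$$w_t=1,\qquad N(t)=\{s:\ t\text{ lies under the target of }s\}. \tag{4}$$
The first $t$ requests depend only on the labels of requests $1,\dots,t-1$. An online mechanism must therefore answer each request without knowing its label.

**Lemma 4.** *For every choice of labels, the graph defined by (4) has clique number at most $k$ and satisfies $\vartheta(G)\le k-1+2\sqrt{k-1}$.*

*Proof.* See Appendix F.

### B. A Lower Bound for All Online Mechanisms

**Theorem 3 (Online lower bound).** *Let $n,k\ge2$. Suppose an online mechanism is weakly valid on all sequences of $n$ unit-weight requests with clique number at most $k$ and $\vartheta(G)\le k-1+2\sqrt{k-1}$. Then on one such sequence its cost is at least*
$$\frac1{4k^3}\,n^{1-\frac2{k+1}}.$$

*Proof.* See Appendix G.

The attack in the proof simply averages the answers.

Let $\operatorname{On}(n,\theta)$ be the optimal worst-case cost of a valid online mechanism on $n$ unit-weight requests whose offline cost is at most $\theta$.

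**Corollary 1.**

1. *For every fixed $\theta\ge3$,*
$$\Omega\big(n^{1-2/(\theta-2\sqrt\theta+2)}\big)\le\operatorname{On}(n,\theta)\le O\big(n^{1-2/(\theta+1)}\big).$$
2. *$\Omega(n^{1/3})\le\operatorname{On}(n,3)\le O(n^{1/3}\log^{2/3}n)$.*
3. *On arbitrary sequences of $n$ requests, the best achievable worst-case ratio of online to offline cost lies between $\Omega(n/\log^4n)$ and $n$.*

*Proof.* See Appendix H.

### C. A Lower Bound for Existing Reuse Rules

A *chain mechanism* assigns each request to a chain, as a function of the requests so far. Different chains use independent noise, and any two answers in one chain have nonzero covariance.

The rule in [1, Theorem 1] sets the new noise to $r$ times one old noise plus fresh noise, with $0\le r\le1$. This always gives a chain mechanism: $r=0$ starts a chain, and $r>0$ extends one. Independent copies of the Gaussian multiple-release methods of [7], [9] are also chain mechanisms.

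**Theorem 4.** *Let $n,k\ge2$. Every chain mechanism that is valid on the class of sequences in Theorem 3 has, on one of them, cost at least*
$$\frac{n^{1-1/k}}{2k^2\ln(kn^2)}.$$

*Proof.* See Appendix I.

*Table II: Worst-case cost of $n$ unit-weight requests, for fixed clique number*

| Clique number | Chain mechanisms | Best online mechanism | Offline, on the hard sequences |
|---|---|---|---|
| 2 | $\Omega(n^{1/2}/\log n)$ | $\Theta(n^{1/3})$ | at most 3 |
| 3 | $\Omega(n^{2/3}/\log n)$ | $\Theta(n^{1/2})$ | below 5 |
| 5 | $\Omega(n^{4/5}/\log n)$ | $\Theta(n^{2/3})$ | at most 8 |

## V. Related Work

### A. Comparison with Zhao et al. [1]

- Their setting is the case in which all lists are empty. Theorem 1 then gives their cost, $\max_tw_t$.
- They optimize the fraction of one old noise to reuse. Theorems 2 and 4 show that no such rule is optimal once independence can be requested.
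- Their system contacts the server whenever a higher precision is requested. Our schemes can use one contact, by committing the whole budget in advance.

### B. Other Related Work

**Correlated private releases.** Releasing one statistic at several accuracy levels, with little or no extra privacy cost, is studied in [7]–[10]. Reuse of cached answers in interactive systems is studied in [11]. We know of no earlier work on reuse subject to a prescribed pattern of independence.

**Splitting a Gaussian observation.** Data fission and data thinning [12], [13] divide one observation into independent parts, for example for selection and inference. This corresponds to a complete demand graph, and Lemma 2 uses the same idea.

**Theta numbers of graphs without large cliques.** Theorem 1 is essentially Lovász's definition [5] combined with a variance bound. Kashin and Konyagin [14] proved $\vartheta(G)=O(n^{1/3})$ for triangle-free graphs, and Alon [15] showed that this is tight. Alon and Kahale [16] proved $O(n^{1-2/(k+1)})$ for fixed clique number $k$. These are offline results. Theorem 2 attains the Alon–Kahale exponent online. Theorem 3 shows that it is the exact online exponent for every $k$, even among graphs of bounded theta number. Giving each vertex a coordinate that its later neighbors subtract is a device used for Max-Cut by Carlson et al. [17].

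**Online graph coloring.** Recursion on neighborhoods comes from the coloring algorithms of Wigderson [18] and Vishwanathan [19]. Our doubling prices are multiplicative updates, as in online set cover [20]. Lovász, Saks and Trotter [21] color bipartite graphs online with $O(\log n)$ colors. Halldórsson and Szegedy [22] proved a lower bound of $\Omega(n/\log^2n)$ on the competitive ratio of coloring. We borrow their idea of choosing a hidden attribute of a vertex after the algorithm has acted. Their argument counts vertices in color classes, which general noise does not have. We use instead a martingale form of Maurey's sampling argument. To our knowledge, online construction of the vectors in (1) has not been studied before.

## VI. Discussion and Future Work

### A. Other Privacy Definitions

Definition 1 constrains all pairs $x,x'$. Suppose it is imposed only on the pair $0,\Delta$, with $V\Delta^2\le1$. Inequality (5) below then gives $V\ge1/(2v)$, so our lower bounds lose at most a factor of 2. The proof of Theorem 3 uses only second moments, so the averaging attack also applies to Laplace noise. Our upper bounds do not give pure differential privacy.

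### B. Several Queries

Different query types, and the coordinates of a vector-valued query, can be handled by independent runs. Their privacy losses add as in [1].

### C. Remaining Gaps

The exponent is exact in terms of the clique number, but the constants differ by a factor polynomial in $k$. In terms of the offline cost $\theta$, both exponents in Corollary 1 are $1-(2+o(1))/\theta$ as $\theta$ grows, and the exponent is exactly $1/3$ at $\theta=3$. We do not determine it for each $\theta>3$.

## VII. Conclusion

We studied noise reuse when requests can demand independence from earlier answers. With advance knowledge, the optimal privacy cost is a Lovász theta number. Without it, the optimal worst-case cost for fixed clique number $k$ is $\Theta(n^{1-2/(k+1)})$, even on sequences of bounded offline cost. Sharing noise and cancelling correlations attains this rate, while reusing one old answer at a time cannot.

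## References

[1] Y. Zhao, J. Zhao, J. Kang, Z. Zhang, D. Niyato, S. Shi, and K.-Y. Lam, "A blockchain-based approach for saving and tracking differential-privacy cost," *IEEE Internet of Things J.*, 2021.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, 2022.

[4] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, 1951.

[5] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] Y. Li, M. Chen, Q. Li, and W. Zhang, "Enabling multilevel trust in privacy preserving data mining," *IEEE Trans. Knowl. Data Eng.*, 2012.

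[8] F. Koufogiannis, S. Han, and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[9] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh, "Private lossless multiple release," *ICML*, 2025.

[10] S. Wang et al., "Multi-tier differential private query release," arXiv:2606.15543, 2026.

[11] N. Lahjouji, S. Zhang, X. He, and S. Mehrotra, "ReBound: Reuse-aware privacy for interactive decision support," arXiv:2607.13441, 2026.

[12] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[13] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, "Data thinning for convolution-closed distributions," *J. Mach. Learn. Res.*, 2024.

[14] B. S. Kashin and S. V. Konyagin, "On systems of vectors in a Hilbert space," *Trudy Mat. Inst. Steklov*, 1981.

[15] N. Alon, "Explicit Ramsey graphs and orthonormal labelings," *Electron. J. Combin.*, 1994.

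[16] N. Alon and N. Kahale, "Approximating the independence number via the ϑ-function," *Math. Programming*, 1998.

[17] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan, "Lower bounds for Max-Cut in H-free graphs via semidefinite programming," *SIAM J. Discrete Math.*, 2021.

[18] A. Wigderson, "Improving the performance guarantee for approximate graph coloring," *J. ACM*, 1983.

[19] S. Vishwanathan, "Randomized online graph coloring," *J. Algorithms*, 1992.

[20] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Comput.*, 2009.

[21] L. Lovász, M. Saks, and W. T. Trotter, "An on-line graph coloring algorithm with sublinear performance ratio," *Discrete Math.*, 1989.

[22] M. M. Halldórsson and M. Szegedy, "Lower bounds for on-line graph coloring," *Theoret. Comput. Sci.*, 1994.

## Appendix

### A. Proof of Lemma 1

Let $T$ be the function, and let $V$ satisfy the condition of Definition 1. The $\chi^2$-divergence of $\mathcal N(h,1/V)$ from $\mathcal N(0,1/V)$ is $e^{Vh^2}-1$, and randomized maps do not increase it. By Cauchy–Schwarz,
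$$h^2=\Big(\mathbb E_0\Big[T\Big(\frac{dP_h}{dP_0}-1\Big)\Big]\Big)^2\le v\,\big(e^{Vh^2}-1\big). \tag{5}$$
Divide by $h^2$ and let $h\to0$ to get $vV\ge1$. ∎

### B. Proof of Lemma 2

Let $Y_t$ be $R_t/w_t$ plus independent centered normal noise of variance $1/w_t-\operatorname{Var}(R_t)/w_t^2$, which is nonnegative by (2). Then $Y_t\sim\mathcal N(x,1/w_t)$. The answers are jointly Gaussian, and $Y_t$ is uncorrelated with each answer on its list. It is therefore independent of the vector of those answers.

Let $Z(\tau)$, $0\le\tau\le V$, be a Brownian motion with drift $x$. Serving the reads by consecutive increments of $Z$ gives them the correct joint law. We have $Z(V)/V\sim\mathcal N(x,1/V)$. The bridge $Z(\tau)-\tau Z(V)/V$ is independent of $Z(V)$, and its law does not depend on $x$. Hence the whole path can be generated from one sample of $\mathcal N(x,1/V)$. The interaction is then a post-processing of that sample, even if requests are chosen adaptively. ∎

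### C. Proof of Theorem 1

*Upper bound.* Take optimal vectors in (1). Make one read $X$ of size $\|c\|^2$, and draw a standard normal vector $g$ in $c^\perp$. The vector $Xc/\|c\|^2+g$ is normal with mean $xc$ and identity covariance. Its inner products with the $u_t$ satisfy (2), so Lemma 2 applies.

*Lower bound.* Consider a weakly valid mechanism of finite cost $V$, and regard its answers at $x=0$ as vectors in $L^2$. If $\sum_ta_t\ne0$, apply Lemma 1 to $\sum_ta_tY_t/\sum_ta_t$. This gives
$$\Big(\sum_ta_t\Big)^2\le V\,\Big\|\sum_ta_tY_t\Big\|^2,$$
which also holds when $\sum_ta_t=0$. Thus $\sum_ta_tY_t\mapsto\sum_ta_t$ is a well-defined linear functional of norm at most $\sqrt V$. It is represented by a vector $c$ with $\|c\|^2\le V$ and $\langle Y_t,c\rangle=1$. The vectors $u_t=w_tY_t$ satisfy (1), so $\vartheta(G,w)\le V$. ∎

### D. Proof of Lemma 3

Fix a request sequence, and let $W$ be its total weight. The cases, slots and coefficients depend only on the requests received so far.

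*The copies are used legally.* Every request sent to a slot of $r$ is adjacent to $r$, so each copy sees a graph in $\mathcal C$. In Case 2), the weight $w_t\pi_e/\Pi_t$ is at most the cap $\pi_e/d$. A dummy copy receives total weight less than $d+1\le2d$. Its reads therefore have total size at most $B$, and they fit in $[0,B]$. Each request closes at most one slot of $r$, so the slots do not run out.

*A covariance identity.* Write $U_{e,t}$ as a combination of the dummy copy's reads, with sizes $\tau_i$ and coefficients $\gamma_i$, plus a term independent of its Brownian motion. The mean condition in (2) holds for every value of $x$, so $\sum_i\gamma_i\tau_i=w_t$. A Brownian increment of length $\tau_i$ has covariance $\tau_i$ with $H_e$. Hence
$$\operatorname{Cov}(H_e,U_{e,t})=w_t. \tag{6}$$

*Means and variances.* In Case 2), $R_t$ is a sum of independent outputs whose weights add up to $w_t$. Its mean is $w_tx$ and its variance is at most $w_t$.

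In Case 1), only $X$ contributes to the mean of (3), which is therefore $w_tx$. The terms of (3) are independent. Using $w_t\le1$, $P\ge4$ and $P^2=16dB$, we get
$$\operatorname{Var}R_t\le\frac{w_t^2}{P}+\frac{w_t^2}{P^2}\sum_{g\ge0}\frac{2dB}{2^gw_t}+\frac{\Pi_t}{2d}\,w_t\le\frac{w_t}4+\frac{w_t}4+\frac{w_t}2=w_t.$$

*Covariances.* Let $s\in N(t)$. Any copy that receives both $s$ and $t$ gives them uncorrelated outputs, and different copies are independent. So $\operatorname{Cov}(R_s,R_t)=0$ if both are in Case 2). If they are in different cases, they use independent randomness.

Suppose both are in Case 1), and let $e$ be the current slot of $s$ when $t$ arrives. Dummy copies used by both contribute zero. The slots of $t$ do not occur in $R_s$, and $e$ is the only slot of $s$ that occurs in $R_t$. The remaining contributions come from $X$ and from the pair $H_e,U_{e,t}$. By (6),
$$\operatorname{Cov}(R_s,R_t)=\frac{w_sw_t}{P^2}\,P-\frac{w_s}{P\beta_e}\,\beta_e\,w_t=0.$$

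*Total size of the reads.* Let $m_e$ be the total weight sent to the dummy copy of $e$. A closed slot has $m_e\ge d$, so
$$d\sum_{e\text{ closed}}\pi_e\le\sum_e\pi_em_e=\sum_{t\text{ in Case 1)}}w_t\Pi_t\le dW.$$
The initial slots $(r,0)$ have total price $W$. Every other slot that becomes current follows a closed slot of half its price. Hence the slots that ever become current have total price at most $3W$.

The live copies receive total weight at most $W$. Their reads therefore have total size at most $3AW/d+\mu W$. Adding the size $P$ of the read $X$ proves the tariff. ∎

### E. Proof of Theorem 2

For edgeless graphs, make one read $X$ of size 1 and output $w_tX$. This has tariff $(A_1,\mu_1)=(1,0)$.

Fix $\lambda\ge1$. For $j=2,\dots,k$, apply Lemma 3 with $d=\lambda A_{j-1}$. This gives a scheme for clique number at most $j$, with
$$\mu_j=\frac{3(j-1)}\lambda,\qquad A_j=4A_{j-1}\sqrt{\lambda\,(1+6(j-2))}\le A_{j-1}\sqrt{100k\lambda}.$$
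By Lemma 2, the cost is at most
$$(100k\lambda)^{(k-1)/2}+\frac{3(k-1)W}{\lambda}.$$
If $W^{2/(k+1)}\ge100k$, choose $\lambda=W^{2/(k+1)}/(100k)$. The bound becomes $(1+300k(k-1))\,W^{1-2/(k+1)}$, which suffices. Otherwise use fresh noise, which costs at most $W\le100k\,W^{1-2/(k+1)}$. ∎

### F. Proof of Lemma 4

*Clique number.* Let $t$ be the last request of a clique. The target of every other member is one of the $\ell$ non-root nodes containing $t$. If $s<s'$ are two such members, then $s'$ lies under the target of $s$ but not under its own target. Their targets are thus distinct, and the clique has at most $\ell+1=k$ members.

*Theta number.* Put $C=\ell+\sqrt\ell$ and $\Gamma_j=C/(C-j)$ for $0\le j\le\ell$. Define
$$p_0=1,\qquad p_j=\sqrt{\Gamma_j-\Gamma_{j-1}},\qquad q_j=\Gamma_{j-1}/p_j\quad(1\le j\le\ell).$$
Then $\sum_{i\le j}p_i^2=\Gamma_j$, $\Gamma_\ell=1+\sqrt\ell$, and
$$q_j^2=\frac{C(C-j)}{C-j+1}\le C-1.$$
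Take orthonormal vectors $f_\nu$ indexed by the nodes, and let $\nu_i(t)$ be the depth-$i$ node containing $t$. If $t$ has a target $\nu$ at depth $j$, set
$$v_t=\sum_{i=0}^{\ell}p_if_{\nu_i(t)}-q_jf_\nu .$$
If $t$ has no target, omit the last term. In both cases,
$$\|v_t\|^2\le\Gamma_\ell+C-1=\ell+2\sqrt\ell=:K.$$

Let $s\in N(t)$, where the target of $s$ has depth $j$. The nodes containing both $s$ and $t$ are those at depths $0,\dots,j-1$, and the target of $s$ is $\nu_j(t)$. The target of $t$, if there is one, lies entirely to the right of $t$. It is thus neither a node containing $s$ nor the target of $s$. Therefore
$$\langle v_s,v_t\rangle=\Gamma_{j-1}-q_jp_j=0.$$
The vectors $u_t=v_t/\sqrt K$ and $c=\sqrt K f_{\rm root}$ satisfy (1), so $\vartheta(G)\le K$. ∎

### G. Proof of Theorem 3

Use the sequences (4) with $b=\lceil n^{1/(k+1)}\rceil$ and $L=b^2$, so that $Lb^\ell=b^{k+1}\ge n$. By Lemma 4, the mechanism is weakly valid for every choice of labels.

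Choose the labels uniformly, independently of one another and of the mechanism's coins. Set $x=0$. Norms and inner products are taken in $L^2$ over both labels and coins. Define
$$S_\nu=\sum_{t\in\nu}Y_t,\qquad \Phi_j=\Big(\sum_{\nu\text{ at depth }j}\|S_\nu\|^2\Big)^{1/2}.$$
Each $\|Y_t\|$ is at most 1, and each leaf holds at most $b^2$ requests. Hence $\Phi_\ell^2\le nb^2$.

Fix $1\le j\le\ell$. Expanding the sum at each depth-$(j-1)$ node over its children gives
$$\Phi_{j-1}^2=\Phi_j^2+2\sum_{\nu\text{ at depth }j}\Big\langle\sum_{s\in\operatorname{left}(\nu)}Y_s,\ S_\nu\Big\rangle. \tag{7}$$
For $s\in\operatorname{left}(\nu)$, let $I_{s,\nu}$ indicate that the target of $s$ is $\nu$. This event has probability $1/(\ell b)$. Put
$$M_\nu=\sum_{s\in\operatorname{left}(\nu)}(1-\ell b\,I_{s,\nu})\,Y_s .$$
We use two properties of $M_\nu$.

First, for any fixed labels with $I_{s,\nu}=1$, every $t\in\nu$ lists $s$. Weak validity then gives $\mathbb E[I_{s,\nu}Y_sY_t]=0$. So the inner product in (7) equals $\langle M_\nu,S_\nu\rangle$.

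Second, the mechanism is online, so the label of $s$ is independent of $Y_1,\dots,Y_s$ and the earlier labels taken together. The factor $1-\ell bI_{s,\nu}$ has mean zero and variance $\ell b-1$. The terms of $M_\nu$ are therefore orthogonal, and
$$\|M_\nu\|^2\le\ell b\,|\operatorname{left}(\nu)|.$$
Each request belongs to $\operatorname{left}(\nu)$ for fewer than $b$ nodes at depth $j$. Summing over these nodes gives $\sum_\nu\|M_\nu\|^2\le\ell b^2n$.

Applying Cauchy–Schwarz in (7), we obtain
$$\Phi_{j-1}^2\le\Phi_j^2+2\Phi_j\,b\sqrt{\ell n}\le\big(\Phi_j+b\sqrt{\ell n}\big)^2.$$
Iterating over the $\ell$ levels gives
$$\Phi_0\le(1+\ell^{3/2})\,b\sqrt n\le k^{3/2}\,b\sqrt n .$$
Since $\Phi_0^2=\mathbb E(\sum_tY_t)^2$, there is a fixed choice of labels for which the average answer has variance at most $k^3b^2/n$ at $x=0$. The average is unbiased for every $x$. By Lemma 1, the cost on this sequence is at least $n/(k^3b^2)$. The theorem follows from $b\le2n^{1/(k+1)}$. ∎

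### H. Proof of Corollary 1

*Part 1.* The clique number is at most $\lfloor\theta\rfloor$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 with $k-1=\lfloor(\sqrt{\theta+1}-1)^2\rfloor\ge1$. Then $k-1+2\sqrt{k-1}\le\theta$, and
$$k+1>\theta+3-2\sqrt{\theta+1}\ge\theta+2-2\sqrt\theta.$$

*Part 2.* The lower bound is Theorem 3 with $k=2$.

For the upper bound, we first show that $\vartheta(G)\le3$ makes every neighborhood bipartite. Take vectors satisfying (1) with $\|c\|^2\le3$. For any triangle $r,s,t$,
$$\|c-u_r-u_s-u_t\|^2\le3-6+3=0.$$
Hence $u_s+u_t=c-u_r$ on every edge $st$ in the neighborhood of $r$. Along an odd cycle in that neighborhood, all vectors would be equal. This is impossible, because adjacent vectors are nonzero and orthogonal.

By [21], a deterministic online algorithm colors every bipartite graph on at most $n$ vertices with $A=O(\log n)$ colors. One read of size 1 per color gives tariff $(A,0)$ on bipartite graphs. Lemma 3 with $d=A^{1/3}n^{2/3}$, followed by Lemma 2, gives cost at most $7A^{2/3}n^{1/3}$.

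*Part 3.* Apply Theorem 3 with $k=\lceil\log_2n\rceil$. The online cost is at least $n/(16k^3)$, while the offline cost is at most $2k$. Conversely, fresh noise costs $\sum_tw_t\le n\max_tw_t\le n\,\vartheta(G,w)$. ∎

### I. Proof of Theorem 4

Average one answer from each chain. By Lemma 1, the cost is at least the number of chains. By validity, no chain contains an edge. It therefore suffices to find a sequence on which all chains are small.

Use (4) with $b=L=\lceil n^{1/k}\rceil$ and independent uniform labels. Lemma 4 applies. Number the chains in order of creation, and fix a chain number and a non-root node $\nu$.

A request is assigned to its chain before its label can influence the mechanism. So each successive member of this chain in $\operatorname{left}(\nu)$ has target $\nu$ with conditional probability $1/(\ell b)$. The probability that there are at least $m$ such members, and that none of the first $m$ has target $\nu$, is at most $e^{-m/(\ell b)}$.

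There are at most $n$ chains and at most $\ell n$ nonempty non-root nodes. Take $m=\lfloor\ell b\ln(\ell n^2)\rfloor+1$. By a union bound, some choice of labels avoids all these events. Fix it. A chain with a member under $\nu$ has no member with target $\nu$, so it has at most $m-1$ members in $\operatorname{left}(\nu)$.

Let $t$ be the last member of a chain. Every member lies either in the leaf of $t$ or in $\operatorname{left}(\nu)$ for one of the $\ell$ non-root nodes $\nu$ containing $t$. The chain therefore has at most
$$b+\ell^2b\ln(\ell n^2)\le k^2b\ln(kn^2)$$
members. Since $b\le2n^{1/k}$, there are at least $n^{1-1/k}/(2k^2\ln(kn^2))$ chains. ∎
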